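\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}

\title{Optimal rounding and scaling for the Newton formula at increasing equidistant nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At $n+1$ equidistant nodes in increasing order, rounding each coefficient of the Newton formula to the nearest floating point number can amplify the unit roundoff by a factor of order $3^n$, whatever the scaling of the basis. We determine the amplification when the binary machine coefficients are chosen optimally. The formula is evaluated exactly and the error is measured at the nodes, for the worst data. Up to powers of $n$, the amplification is $(1.452\ldots)^n$ for the best scaling and $((1+\sqrt5)/2)^n$ for the worst one. An explicit recurrence achieves the second rate for every scaling. For finite differences, the rate is the reciprocal of the integer Chebyshev constant of a disc and lies strictly between these two values. For fixed point coefficients and bases whose leading coefficients may differ from 1 by any prescribed small amount, the optimal interval length is $e^{3/2}$, with rate $1.562\ldots$
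\end{abstract}

\section{Introduction}
\label{intro}
When an interpolation polynomial is stored in Newton form, its coefficients are replaced by machine numbers and the data can only be recovered approximately. Carnicer, Khiar and Pe\~na \cite{CKP} analyzed the passage between data and coefficients at $n+1$ increasing equidistant nodes. They proved that the Pascal matrix $P_L$, which corresponds to finite differences, has Skeel condition number $3^n$. For the collocation matrix $L$ of the monic Newton basis, they showed that the least growth rate of $\kappa_\infty(L)=\|L\|_\infty\|L^{-1}\|_\infty$ is also 3, and that it occurs for intervals of length 3. No scaling of the basis has a condition number below $3^n$.

Related work has also been based on condition numbers. On the whole interval, the conditioning of the Newton formula at these nodes is again $3^n$, and that of any representation is at least the Lebesgue constant, whose growth rate is 2 (see \cite{CKPjat}). The rate 3 has been lowered by reordering the nodes \cite{CKPcentral,CKPinverse}, and the rate 2 is reached in \cite{CKPinverse}. Monotone orderings give exponential growth for all nodes on an interval \cite{Camargo} or on the unit circle \cite{Toan}.

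A condition number allows the errors in all the coefficients to act in the same direction. However, these errors are under our control, because one coefficient can be modified to compensate for the rounding of another. This paper finds how much can be gained in this way for the matrices of \cite{CKP}. We prove a lower bound with rate $\gamma=1.452\ldots$, valid for every interval length, every scaling and every method of choosing binary floating point coefficients, and we show that some scaling attains it. We also show that, with optimal coefficients, the rate for the worst scaling is exactly the golden ratio $\phi=(1+\sqrt5)/2$. Throughout, the nodes are equidistant and increasing, and only the stored coefficients have limited precision: their computation and the evaluation of the formula are assumed to be exact.

The choice of machine coefficients for a polynomial was treated as a closest vector problem in a lattice by Brisebarre and Chevillard \cite{BC} and by Brisebarre and Hanrot \cite{BH}, who gave algorithms for approximating a given function. We adopt their point of view and use standard tools of the geometry of numbers \cite{Babai,Ban,Cassels,KL}. To our knowledge, the worst case growth rates for the Newton basis have not been obtained before.

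Section \ref{sec:2} reduces the problem to a covering radius and orthogonalizes the Newton basis. The rounding recurrence and the worst scaling are given in Section \ref{sec:3}, and the best scaling in Section \ref{sec:4}. Section \ref{sec:5} deals with the Pascal matrix. In Section \ref{sec:6} we turn to fixed point coefficients, for which $\kappa_\infty(L)$ is the classical bound. There the optimal interval length is $e^{3/2}$ if an arbitrarily small change of the leading coefficients of the basis is allowed. For the exactly monic basis we show that the length 3 is not optimal.

\section{Notation and auxiliary results}
\label{sec:2}
Let $N:=n+1$ and $x_i=x_0+ih$, $i=0,\dots,n$, where $h=\ell/n$ and $\ell$ is the interval length. We define vectors of $\R^N$ by
$$
v_k:=\Big(2^k\binom ik\Big)_{i=0,\dots,n},\qquad w_k:=\Big(\frac{(-1)^{k-i}}{2^k}\binom ki\Big)_{i=0,\dots,n},\qquad k=0,\dots,n.
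$$
To each $y\in\R^N$ we associate the polynomial $Y(z)=\sum_iy_iz^i$. Then
\begin{equation}\label{gen}
Y(1+2\zeta)=\sum_{j=0}^n\langle y,v_j\rangle\zeta^j.
\end{equation}
The polynomial of $w_k$ is $((z-1)/2)^k$, so $(v_k)$ and $(w_k)$ are dual bases. Moreover, $\|w_k\|_1=1$.

A \emph{scaling} is a vector $s=(s_0,\dots,s_n)$ of positive real numbers, independent of the data. It determines the Newton basis $s_k2^k\binom{(x-x_0)/h}{k}$, $k=0,\dots,n$. The collocation matrix $L_s$ of this basis has columns $s_kv_k$, and $L_s^{-1}$ has rows $w_k/s_k$. Therefore
\begin{equation}\label{invnorm}
\|L_s^{-1}\|_\infty=\max_k s_k^{-1}.
\end{equation}
The choice $s_k=2^{-k}$ gives $P_L$. The monic basis and its matrix $L$ correspond to the scaling
\begin{equation}\label{monic}
\sigma_k:=k!\Big(\frac{\ell}{2n}\Big)^k.
\end{equation}

Let $u=2^{-t}$, with $t$ a positive integer, be the unit roundoff. Disregarding overflow and underflow, the floating point numbers are $\F:=\{m2^j: m,j\in\Z,\ |m|\le1/u\}$. Let $C:=[-1,1]^N$. The least error with which all data in $C$ can be recovered is
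$$
E(s,u):=\sup_{f\in C}\ \inf_{c\in\F^N}\|L_sc-f\|_\infty.
$$
In a fixed point format, the coefficients are multiples of a common unit $\delta$, chosen in advance. The corresponding error is
$$
E_{\rm fix}(s,u):=\inf_{\delta>0}\ \sup_{f\in C}\ \min_{m\in\Z^N,\ \|m\|_\infty\le1/u}\|\delta L_sm-f\|_\infty.
$$
Since $2\F=\F$, multiplying any $s_k$ by a power of 2 does not change $E(s,u)$. Hence we may assume that $s\in[1,2)^N$ when we study $E$.

\begin{remark}\label{direct}
Rounding each exact coefficient to the nearest element of $\F$ gives an error at most $u\sum_k2^k\binom nk=3^nu$. This order is attained if $3^nu\le1/8$. Indeed, for $s\in[1,2)^N$, the coefficients of the data $\frac34(-1)^i$ have moduli in $(\frac38,\frac34]$, where the spacing of $\F$ is $u/2$ or $u$. Round them and add $u/5$ to each one. The new coefficients belong to data in $C$, and rounding them produces an error of at least $3^nu/5$ at $x_n$.
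\end{remark}

We shall express both errors by means of the covering radius of the lattice $L_s\Z^N$. Let
$$
\mu(s):=\max_{f\in\R^N}\ \min_{m\in\Z^N}\|L_sm-f\|_\infty,\qquad \nu(s):=\|L_s^{-1}\|_\infty\,\mu(s).
$$
Rounding each coordinate separately shows that $\nu(s)\le\kappa_\infty(L_s)/2$. The next result says that $\mu$ and $\nu$ are the true amplification factors, for every precision.

\begin{lemma}\label{reduction}
For $s\in[1,2)^N$,
\begin{equation}\label{Efl}
\min\Big\{\frac18,\frac{u\mu(s)}4\Big\}\le E(s,u)\le2u\mu(s).
\end{equation}
For every scaling $s$,
\begin{equation}\label{Efix}
\min\Big\{\frac12,\frac{u\nu(s)}2\Big\}\le E_{\rm fix}(s,u)\le2u\nu(s).
\end{equation}
\end{lemma}
\begin{proof}
Zero coefficients give an error at most 1, so we may assume that the upper bounds are less than 1. Put $\delta=2u$ in the first case and $\delta=2u\|L_s^{-1}\|_\infty$ in the second. Given $f\in C$, choose $m\in\Z^N$ with $\|\delta L_sm-f\|_\infty\le\delta\mu(s)<1$. Then $\delta\|m\|_\infty\le2\|L_s^{-1}\|_\infty$, and (\ref{invnorm}) gives $\|m\|_\infty\le1/u$ in both cases. So $\delta m$ is representable, which proves the upper bounds.

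For the lower bounds we use the following fact. If $\Lambda$ is a lattice and $\Lambda+\eta C$ contains a translate of $\rho C$ with $\rho>2\eta$, then $\Lambda+\eta C=\R^N$. Indeed, the center of the translate is within $\eta$ of $\Lambda$, and so $(\rho-\eta)C\subset\Lambda+\eta C$. Hence $\Lambda+\eta C$ is unchanged by adding $(\rho-2\eta)C$, and it must be the whole space.

Suppose that $E(s,u)<\eta<1/8$, and consider the cube of data with $1/2\le(-1)^if_i\le1$ for all $i$. For each such $f$ there is $c\in\F^N$ such that $y=L_sc$ satisfies $\|y-f\|_\infty\le\eta$. Then $(-1)^iy_i>3/8$ and $|c_k|=|\langle w_k,y\rangle|/s_k>1/8$. Every element of $\F$ of modulus greater than $1/8$ is a multiple of $u/4$. The fact above, with $\Lambda=(u/4)L_s\Z^N$ and $\rho=1/4$, gives $u\mu(s)/4\le\eta$.

Finally, suppose that a unit $\delta$ gives a fixed point error at most $\eta<1/2$ on $C$. The same fact, with $\rho=1$, gives $\delta\mu(s)\le\eta$. Taking $f\in C$ with $\|L_s^{-1}f\|_\infty=\|L_s^{-1}\|_\infty$, we obtain $\delta/u\ge(1-\eta)\|L_s^{-1}\|_\infty$. Thus $u\nu(s)/2\le\eta$.
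\end{proof}

The dual lattice of $L_s\Z^N$ consists of the vectors $y$ with $\langle y,s_kv_k\rangle\in\Z$ for all $k$, that is, of the integer combinations of the $w_k/s_k$. Let $\lambda(s)$ be the least Euclidean norm of its nonzero vectors. Then
\begin{equation}\label{transfer}
\frac1{2\sqrt N\,\lambda(s)}\le\mu(s)\le\frac N{2\lambda(s)}.
\end{equation}
For the first inequality, take a shortest dual vector $y$ and data with $\langle y,f\rangle=1/2$, so that $|\langle y,L_sm-f\rangle|\ge1/2$ for all $m\in\Z^N$. The second follows from Banaszczyk's transference theorem (Theorem 2.2 of \cite{Ban}): the Euclidean covering radius of a lattice of rank $N$, multiplied by the least norm of a nonzero dual vector, is at most $N/2$.

Let $v_0^*,\dots,v_n^*$ be the Gram--Schmidt orthogonalization of $v_0,\dots,v_n$. We write
$$
v_j=v_j^*+\sum_{k<j}a_{jk}v_k^*,\qquad b_k:=\|v_k^*\|_2.
$$
The $v_k^*$ are multiples of the discrete Chebyshev polynomials, whose norms are classical (see Section 2.8 of \cite{Szego}). We include a short derivation that also gives the $a_{jk}$. For integers $k,q\ge0$, let
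\begin{equation}\label{beta}
\beta(k,q):=2^k\binom{2k}k^{-1/2}\binom{2k+q+1}{q}^{1/2}.
\end{equation}
The quotient $4^k/\binom{2k}k$ increases with $k$, and hence so does $\beta(k,q)$. By induction,
\begin{equation}\label{central}
1\le4^k\binom{2k}k^{-1}\le\sqrt{4k+1}.
\end{equation}

\begin{lemma}\label{gram}
For $0\le k\le n$ we have $b_k=\beta(k,n-k)$. For $k<j\le n$,
\begin{equation}\label{ajk}
a_{jk}=\binom{n-k}{j-k}\prod_{l=0}^{j-k-1}\frac{2k+2+2l}{2k+2+l}\ge1.
\end{equation}
\end{lemma}
\begin{proof}
The polynomial $W(x):=\binom{x+k}k\binom{n-x}k$ has degree $2k$ and vanishes at $-k,\dots,-1$ and at $n-k+1,\dots,n$. Define $y\in\R^N$ by
$$
Y(z)=(z-1)^k\sum_{x=0}^{n-k}W(x)z^x.
$$
Then $y_i=\sum_{l=0}^k(-1)^{k-l}\binom klW(i-l)$ for $0\le i\le n$. This is a polynomial in $i$ of degree $k$ with leading coefficient $\binom{2k}k/k!$. By (\ref{gen}), $y$ is orthogonal to $v_j$ for $j<k$. Hence $y=2^{-k}\binom{2k}kv_k^*$. For $j\ge k$, formula (\ref{gen}) gives
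\begin{align*}
\langle y,v_j\rangle&=2^j\sum_{x=0}^{n-k}W(x)\binom x{j-k}=2^j\binom jk\sum_{x=0}^{n-k}\binom{x+k}j\binom{n-x}k\\
&=2^j\binom jk\binom{n+k+1}{j+k+1}.
\end{align*}
The result follows from $b_k^2=\langle v_k^*,v_k\rangle$ and $a_{jk}=\langle y,v_j\rangle/\langle y,v_k\rangle$.
\end{proof}

We shall also need the identity
\begin{equation}\label{sum}
\sum_{k=0}^n\binom{n+k+1}{2k+1}(X-X^{-1})^{2k}=\sum_{i=0}^nX^{2n-4i},\qquad X>1.
\end{equation}
It holds because both sides are the coefficient of $z^n$ in $1/((1-X^2z)(1-X^{-2}z))$.

\section{Rounding of the coefficients of the Newton formula}
\label{sec:3}
Let $c=L_s^{-1}f$ be the exact coefficients and let $\delta>0$. For $k=n,n-1,\dots,0$, we define
\begin{equation}\label{algorithm}
\hat c_k:=\text{a multiple of $\delta$ nearest to }\ c_k+\frac1{s_k}\sum_{j>k}a_{jk}s_j(c_j-\hat c_j).
\end{equation}
This is Babai's nearest plane method \cite{Babai}. By (\ref{ajk}), no orthogonalization has to be computed, and it takes $O(n^2)$ arithmetic operations. The next result gives its error, together with the usual volume bound for a projection of the lattice (cf. \cite{KL}).

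\begin{proposition}\label{twobounds}
For every scaling $s$ and $0\le m\le n$,
$$
\frac1{2\sqrt N}\Big(\prod_{k=m}^ns_kb_k\Big)^{1/(N-m)}\le\mu(s)\le\frac12\Big(\sum_{k=0}^ns_k^2b_k^2\Big)^{1/2}.
$$
For the coefficients (\ref{algorithm}), $\|L_s\hat c-f\|_\infty$ is at most $\delta$ times the right-hand side.
\end{proposition}
\begin{proof}
We have
$$
f-L_s\hat c=\sum_{k=0}^n\Big(s_k(c_k-\hat c_k)+\sum_{j>k}a_{jk}s_j(c_j-\hat c_j)\Big)v_k^*.
$$
By (\ref{algorithm}), the coefficient of $v_k^*$ has modulus at most $s_k\delta/2$. Orthogonality gives the upper bounds.

Now let $r=N-m$ and project orthogonally onto the span of $v_m^*,\dots,v_n^*$. The image of $L_s\Z^N$ is a lattice of rank $r$ and determinant $\prod_{k\ge m}s_kb_k$. The Euclidean balls of radius $\sqrt N\mu(s)$ centered at its points cover the subspace. So the determinant does not exceed the volume of one ball, which is at most $(2\sqrt N\mu(s))^r$.
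\end{proof}

We can now find the growth rate for the worst scaling.

\begin{theorem}\label{worst}
For every scaling $s$ and every $u$,
\begin{equation}\label{golden}
E(s,u)\le2N^{1/4}\phi^Nu.
\end{equation}
If the right-hand side is at most $1$ and $s$ is normalized to $[1,2)^N$, then (\ref{algorithm}) with $\delta=2u$ gives floating point coefficients with this accuracy for each $f\in C$. Conversely, for each $n$ there is a scaling $s$ such that, for every $u$,
$$
E(s,u)\ge\frac18\min\Big\{1,\frac{\phi^nu}N\Big\}.
$$
\end{theorem}
\begin{proof}
Since $\phi-\phi^{-1}=1$, Lemma \ref{gram}, (\ref{central}) and (\ref{sum}) give
$$
\phi^{2n}\le\sum_{k=0}^nb_k^2\le\sqrt{4n+1}\,\frac{\phi^{2n}}{1-\phi^{-4}}=\sqrt{\frac{4n+1}5}\,\phi^{2N}\le\sqrt N\phi^{2N}.
$$
So, for $s\in[1,2)^N$, the upper bound of Proposition \ref{twobounds} is at most $N^{1/4}\phi^N$, and (\ref{golden}) follows from (\ref{Efl}). The coefficients (\ref{algorithm}) are representable by the first paragraph of the proof of Lemma \ref{reduction}.

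For the converse, choose $k$ with $b_k\ge\phi^n/\sqrt N$. Let $s_j=1$ for $j\le k$ and $s_j=\lceil a_{jk}\rceil/a_{jk}$ for $j>k$. By (\ref{ajk}), $s\in[1,2)^N$. The inner product of $v_k^*/b_k^2$ with $s_jv_j$ is $0$, $1$ or $\lceil a_{jk}\rceil$, according as $j<k$, $j=k$ or $j>k$. Thus $v_k^*/b_k^2$ belongs to the dual lattice, and $\lambda(s)\le1/b_k$. By (\ref{transfer}), $\mu(s)\ge\phi^n/(2N)$, and we apply (\ref{Efl}).
\end{proof}

In particular, (\ref{golden}) holds for the monic basis on any interval. For example, with $n=40$ and $u=2^{-53}$, the bound $3^nu$ exceeds $10^3$, whereas (\ref{golden}) is less than $2.1\times10^{-7}$.

A variant of the recurrence, in the spirit of Lanczos' economization \cite{Lanczos}, controls the error between the nodes as well.

\begin{proposition}\label{interval}
Let $s$ be a scaling, let $p$ be the interpolation polynomial of $f\in C$, and assume that $4e^{n/2}u\le1$. Then there is a polynomial $\hat p$, with coefficients in $\F$ with respect to the basis determined by $s$, such that $|p-\hat p|\le4e^{n/2}u$ on $[x_0,x_n]$.
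\end{proposition}
\begin{proof}
We may assume that $s\in[1,2)^N$ and $x_i=i$. Let $T_k$ be the Chebyshev polynomial of degree $k$ for $[0,n]$, normalized to have leading coefficient $2^k/k!$. Then $|T_k|\le2(n/2)^k/k!$ on $[0,n]$. Apply (\ref{algorithm}) with $\delta=2u$, replacing $a_{jk}$ by the coefficient of $T_k$ in $2^j\binom xj$. We obtain $p-\hat p=\sum_k\eta_kT_k$ with $|\eta_k|\le2u$, which gives the bound. Representability follows as in Lemma \ref{reduction}.
\end{proof}

The rate $\sqrt e=1.648\ldots$ is below 2, the least rate of the conditioning on the interval among all orderings and representations \cite{CKPjat,CKPinverse}.

\section{Optimal scaling of the Newton basis}
\label{sec:4}
We shall see that the lower bound of Proposition \ref{twobounds} is attained, up to a power of $n$, by a suitable scaling. The main step is an estimate for all the principal minors of the Gram matrix
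$$
G:=(\langle w_j,w_k\rangle)_{j,k=0,\dots,n}=\Big((-2)^{-j-k}\binom{j+k}j\Big)_{j,k=0,\dots,n},
$$
which is a scaled symmetric Pascal matrix. The comparison of polynomials in the proof is a case of Smith's improvement theorem for Descartes systems \cite{Smith}, and we prove it directly.

\begin{lemma}\label{minors}
Let $S=\{k_0>k_1>\dots>k_{r-1}\}\subset\{0,\dots,n\}$ and let $G_S$ be the corresponding principal submatrix of $G$. Then
$$
(\det G_S)^{-1/2}\le\prod_{q=0}^{r-1}\beta(k_q,q).
$$
\end{lemma}
\begin{proof}
We have $(\det G_S)^{1/2}=\prod_qd_q$, where $d_q$ is the Euclidean distance from $w_{k_q}$ to the span of $w_{k_0},\dots,w_{k_{q-1}}$. Fix $q$ and put $k=k_q$. It suffices to show that $d_q\ge1/\beta(k,q)$.

The monomials $\chi_j(x):=(-x/2)^j/j!$ have Gram matrix $G$ in $L^2((0,\infty),e^{-x}dx)$. Hence $d_q$ is the norm in this space of a polynomial
$$
R=\chi_k+\sum_{l<q}\alpha_l\chi_{k_l}
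$$
that is orthogonal to $\chi_{k_0},\dots,\chi_{k_{q-1}}$.

The polynomial $R$ changes sign at $q$ points of $(0,\infty)$. Indeed, suppose that it does so at only $q'<q$ points. Some nonzero combination of $\chi_{k_0},\dots,\chi_{k_{q'}}$ vanishes at them. By Descartes' rule, these zeros are simple and the combination has no other positive zeros. So it is not orthogonal to $R$, a contradiction.

We can therefore write
$$
R(x)=\chi_k(x)\,U(x)\prod_{l=1}^q(1-x/\xi_l),\qquad \xi_l>0,
$$
where $U$ is a polynomial with $U(0)=1$. Multiplication by $1-x/\xi$, with $\xi>0$, increases the number of sign changes in the coefficients of a nonzero polynomial by at least one (see Part V, Chapter 1 of \cite{PS}). Since $R$ has at most $q+1$ terms, the coefficients of $U$ have no sign change. Thus $U\ge1$ on $(0,\infty)$, and $d_q$ is at least the norm of $\chi_k(x)\prod_l(1-x/\xi_l)$.

That norm equals $\|y\|_2$ for some $y\in w_k+\operatorname{span}(w_{k+1},\dots,w_{k+q})$. The entries of $G$ do not depend on $n$, so we may compute it with $n=k+q$. By duality, $\langle y,v_k^*\rangle=1$. Hence $\|y\|_2\ge1/b_k=1/\beta(k,q)$, by Lemma \ref{gram}.
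\end{proof}

For a scaling $s$, we define
\begin{equation}\label{M}
M(s):=\max_{1\le r\le N}\ \max_{n\ge k_0>\dots>k_{r-1}\ge0}\Big(\prod_{q=0}^{r-1}s_{k_q}\beta(k_q,q)\Big)^{1/r}.
\end{equation}
The next proof is an averaging argument of Minkowski--Hlawka type (cf. Chapter VI of \cite{Cassels}), in which only the scale factors vary.

\begin{proposition}\label{average}
Let $s$ be a scaling and $0<\varepsilon\le1$. There is a scaling $s'$ with $s_k\le s_k'<(1+\varepsilon)s_k$ for all $k$ and
$$
\mu(s')\le6N^2M(s)/\varepsilon.
$$
\end{proposition}
\begin{proof}
Let $\eta=\varepsilon/(1+\varepsilon)$, so that $\varepsilon/2\le\eta\le1/2$. Take $t_0,\dots,t_n$ independent and uniformly distributed in $(1-\eta,1]$, and put $s_k'=s_k/t_k$. The dual lattice for $s'$ consists of the vectors $\sum_km_kt_kw_k/s_k$, $m\in\Z^N$.

For $x>0$ we have $\sum_{x\le j<2x}1/j\le1$, because the number of integers $j$ in the sum does not exceed the least of them. So, for every measurable $F\ge0$,
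$$
\mathbb E\sum_{j\in\Z\setminus\{0\}}F(jt_k)\le\frac1\eta\int_\R F(x)\sum_{|x|\le j<2|x|}\frac1j\,dx\le\frac1\eta\int_\R F(x)\,dx.
$$
Let $\rho>0$ and let $S$ be a set of $r\ge1$ indices. We apply the last inequality in each coordinate of $S$. The expected number of $m\in\Z^N$ with support $S$ whose dual vector has norm at most $\rho$ is then bounded by
$$
\eta^{-r}\operatorname{vol}\Big\{x\in\R^S:\Big\|\sum_{k\in S}\frac{x_kw_k}{s_k}\Big\|_2\le\rho\Big\}\le\Big(\frac{2\rho}\eta\Big)^r\frac{\prod_{k\in S}s_k}{(\det G_S)^{1/2}}\le\Big(\frac{2\rho M(s)}\eta\Big)^r,
$$
where we have used Lemma \ref{minors}. For $\rho=\eta/(6NM(s))$, the sum over all nonempty $S$ is at most $(1+\frac1{3N})^N-1<1/2$. So $\lambda(s')>\rho$ with probability greater than $1/2$, and the result follows from (\ref{transfer}).
\end{proof}

For a continuous function $F$ on $[0,1]$, let
$$
\A(F):=\sup_{0\le\theta<1}\frac1{1-\theta}\int_\theta^1F(x)\,dx.
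$$
If the modulus of continuity of $F$ is $O(\delta\log(1/\delta))$, then
\begin{equation}\label{riemann}
\max_{0\le m\le n}\frac1{N-m}\sum_{k=m}^nF(k/n)=\A(F)+O\Big(\frac{\log n}n\Big).
\end{equation}
Indeed, $k/n\in[k/N,(k+1)/N]$, so the $m$-th mean is a Riemann sum for the mean of $F$ on $[m/N,1]$. Moreover, the mean on $[\theta,1]$ equals $\int_0^1F(\theta+(1-\theta)x)\,dx$, whose modulus of continuity in $\theta$ is at most that of $F$.

We now define
$$
g(x):=\frac{1+x}2\log(1+x)-\frac{1-x}2\log(1-x)-x\log(2x),\qquad \gamma:=e^{\A(g)},
$$
with $0\log0=0$, and state the main result.

\begin{theorem}\label{best}
Let $M_n:=\max_{0\le m\le n}(\prod_{k=m}^nb_k)^{1/(N-m)}$. For every scaling $s$ and every $u$,
$$
E(s,u)\ge\frac18\min\Big\{1,\frac{M_nu}{\sqrt N}\Big\}.
$$
For each $n$ there is a scaling $s\in[1,2)^N$ such that, for every $u$,
$$
E(s,u)\le12N^2M_nu.
$$
Moreover, $\log M_n=n\log\gamma+O(\log n)$.
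\end{theorem}
\begin{proof}
For $s\in[1,2)^N$, Proposition \ref{twobounds} gives $\mu(s)\ge M_n/(2\sqrt N)$. The lower bound follows from (\ref{Efl}).

In (\ref{M}) we have $k_q\le n-q$, and so $\beta(k_q,q)\le\beta(n-q,q)=b_{n-q}$. Hence $M(1,\dots,1)=M_n$. Proposition \ref{average} with $\varepsilon=1$ and (\ref{Efl}) give the upper bound.

By Lemma \ref{gram}, (\ref{central}) and Stirling's formula,
$$
\log b_k=\frac12\log\binom{n+k}{2k}+O(\log n)=ng(k/n)+O(\log n),
$$
uniformly in $k$. The last assertion follows from (\ref{riemann}).
\end{proof}

Let us compute $\gamma$. The derivative of the mean of $g$ on $[\theta,1]$ has the sign of $J(\theta):=\int_\theta^1g-(1-\theta)g(\theta)$. We have $J(0)=\frac12\log2$, $J(1)=0$ and
$$
J'(\theta)=-(1-\theta)g'(\theta),\qquad g'(\theta)=\frac12\log\frac{1-\theta^2}{4\theta^2}.
$$
Thus $J$ first decreases and then increases, and it has exactly one zero $\theta$ in $(0,1)$. The mean is largest there, and $\gamma=e^{g(\theta)}$. After integration, the equation $J(\theta)=0$ becomes
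$$
(1+\theta)(3-\theta)\log(1+\theta)-(1-\theta)^2\log(1-\theta)-2\theta(2-\theta)\log(2\theta)=2\log2,
$$
which gives $\theta\approx0.1903$ and $\gamma\approx1.4520$.

So a loss of about $0.538n$ binary digits is unavoidable, compared with $1.585n$ for separate rounding. The scaling in Theorem \ref{best} comes from a random choice. In contrast with Theorem \ref{worst}, we do not give a fast method for finding the coefficients.

\section{Finite differences and the Pascal matrix}
\label{sec:5}
For floating point coefficients, $P_L$ is equivalent to the scaling $\mathbf 1=(1,\dots,1)$. By (\ref{Efl}), its amplification factor is $\mu(\mathbf 1)$. This number is governed by a problem on integer polynomials.

Let $D:=\{\zeta\in\mathbb C:|\zeta+\frac12|\le\frac12\}$ and let $\|\cdot\|_D$ be the maximum norm on $D$. The integer Chebyshev constant of $D$ is
$$
t_\Z(D):=\lim_{n\to\infty}\big(\min\{\|Q\|_D:Q\in\Z[\zeta],\ Q\ne0,\ \deg Q\le n\}\big)^{1/n}.
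$$
The limit exists because the minima are submultiplicative. The two estimates for $t_\Z(D)$ below use customary devices of that subject (cf. \cite{BE}). We believe that comparable numerical bounds for this disc are known, and we claim novelty only for the connection with finite differences.

\begin{theorem}\label{pascal}
We have $\lim_{n\to\infty}\mu(\mathbf 1)^{1/n}=1/t_\Z(D)$, and
$$
\gamma<5^{1/4}\le\frac1{t_\Z(D)}\le(1+\sqrt2)^{1/2}<\phi.
$$
\end{theorem}
\begin{proof}
Let $Q(\zeta)=\sum_{k=0}^nm_k\zeta^k$ be a real polynomial and $y=\sum_km_kw_k$. Then $Y(z)=Q((z-1)/2)$, and Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{parseval}
\|y\|_2\le\|Q\|_D\le\sqrt N\|y\|_2.
\end{equation}
Integer polynomials correspond to the vectors of the dual lattice. Hence $\lambda(\mathbf 1)^{1/n}\to t_\Z(D)$, and the limit in the statement follows from (\ref{transfer}).

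At the point with $1+2\zeta=e^{i\vartheta}$, the polynomial $\zeta^4(\zeta+1)^4(2\zeta^2+2\zeta+1)$ has modulus $\sin^4\vartheta\,|\cos\vartheta|/16\le5^{-5/2}$. Its degree is 10, so its powers show that $t_\Z(D)\le5^{-1/4}$.

Now let $Q\ne0$ be an integer polynomial of degree at most $n$. The map $\zeta\mapsto-1-\zeta$ preserves $D$ and the product $Q(\zeta)Q(-1-\zeta)$. By subtracting leading terms successively, we can write
$$
Q(\zeta)Q(-1-\zeta)=\sum_{j=k}^nr_j(\zeta^2+\zeta)^j,\qquad r_j\in\Z,\quad r_k\ne0,
$$
for some $k$. The function $2(\zeta^2+\zeta)=((1+2\zeta)^2-1)/2$ maps $D$ onto $D$. So (\ref{parseval}), applied to $y=\sum_{j\ge k}r_j2^{-j}w_j$, gives
$$
\|Q\|_D^2\ge\|y\|_2\ge\frac{|\langle y,v_k^*\rangle|}{b_k}\ge\frac1{2^kb_k}.
$$
By (\ref{central}) and (\ref{sum}) with $X=1+\sqrt2$, we have $4^kb_k^2\le N\sqrt{4n+1}\,(1+\sqrt2)^{2n}$. Hence $t_\Z(D)\ge(1+\sqrt2)^{-1/2}$. Finally, $5^{1/4}=1.495\ldots$ and $(1+\sqrt2)^{1/2}=1.553\ldots$, which gives the strict inequalities.
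\end{proof}

Thus finite differences are exponentially worse than the best scaling and exponentially better than the worst one. Yet all the scalings in $[1,2)^N$ have $\kappa_\infty(L_s)$ within a factor 2 of $3^n$.

\section{Asymptotic analysis in terms of the interval length}
\label{sec:6}
We now consider fixed point coefficients. By (\ref{Efix}), the quantity that replaces $\kappa_\infty(L)$ is $\nu(\sigma)$, with $\sigma$ given by (\ref{monic}). For $0\le\varepsilon\le1$, let
$$
\nu_n(\ell,\varepsilon):=\inf\{\nu(s):\sigma_k\le s_k\le(1+\varepsilon)\sigma_k,\ k=0,\dots,n\}.
$$
This is the least amplification among the Newton bases with leading coefficients in $[1,1+\varepsilon]$ on an interval of length $\ell$. The case $\varepsilon=0$ is the monic basis. In this section the implied constants may depend on $\ell$.

By (\ref{invnorm}) and Stirling's formula (cf. Section 4 of \cite{CKP}),
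\begin{equation}\label{K}
K(\ell):=\lim_{n\to\infty}\|L^{-1}\|_\infty^{1/n}=\max_{0\le x\le1}\Big(\frac{2e}{\ell x}\Big)^x=\begin{cases}2e/\ell,&\ell\le2,\\ e^{2/\ell},&\ell\ge2.\end{cases}
\end{equation}
For $x,y\ge0$ with $x+y\le1$, we define
$$
\Psi(x,y):=\frac12\int_y^{y+2x}\log\frac{\ell z}4\,dz,\qquad \psi(x):=\Psi(x,1-x).
$$
From (\ref{monic}) and (\ref{beta}),
$$
\sigma_k^2\beta(k,q)^2=\Big(\frac\ell n\Big)^{2k}\binom{2k}k^{-2}\frac{(2k+q+1)!}{(2k+1)\,q!}.
$$
So Stirling's formula gives, uniformly for $k+q\le n$,
\begin{equation}\label{stirling}
\log(\sigma_k\beta(k,q))=n\Psi(k/n,q/n)+O(\log n).
\end{equation}
In particular, $\log(\sigma_kb_k)=n\psi(k/n)+O(\log n)$. The function $\Psi$ is convex in $x$, with $\Psi(0,y)=0$. The function $\psi$ is concave, since
\begin{equation}\label{psi}
\psi(0)=0,\qquad\psi'(x)=\log\frac\ell4+\frac12\log(1-x^2).
\end{equation}
Also, (\ref{riemann}) applies to $\psi$.

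\begin{lemma}\label{weighted}
Let $A(\ell):=\max\{0,\A(\psi)\}$. Then $\log M(\sigma)\le nA(\ell)+O(\log n)$.
\end{lemma}
\begin{proof}
Take $n\ge k_0>\dots>k_{r-1}\ge0$ and let $\alpha=(r-1)/n$. For each $q$, the numbers $x=k_q/n$ and $y=q/n$ satisfy $0\le y\le\alpha$ and $\alpha-y\le x\le1-y$. By (\ref{stirling}), we have to bound the mean of $\Psi(x,y)$ over $q=0,\dots,r-1$.

Suppose first that $\psi(1-\alpha)<0$. Since $\psi$ is concave and $\psi(0)=0$, it is negative on $[1-\alpha,1]$. By convexity of $\Psi$,
$$
\Psi(x,y)\le\max\{\Psi(0,y),\psi(1-y)\}=0.
$$

Suppose now that $\psi(1-\alpha)\ge0$. Since $y\le\alpha$ and the logarithm is increasing,
$$
\Psi(1-y,y)-\Psi(\alpha-y,y)=\frac12\int_{2\alpha-y}^{2-y}\log\frac{\ell z}4\,dz\ge\frac12\int_\alpha^{2-\alpha}\log\frac{\ell z}4\,dz=\psi(1-\alpha)\ge0.
$$
By convexity on $[\alpha-y,1-y]$, we get $\Psi(x,y)\le\psi(1-y)$. So the mean is at most $r^{-1}\sum_{k=N-r}^n\psi(k/n)$, and (\ref{riemann}) completes the proof.
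\end{proof}

\begin{theorem}\label{length}
Let $\ell>0$ and $0<\varepsilon\le1$ be fixed. Then
\begin{equation}\label{rate}
\lim_{n\to\infty}\nu_n(\ell,\varepsilon)^{1/n}=K(\ell)e^{A(\ell)}.
\end{equation}
This limit equals $K(\ell)$ for $\ell\le e^{3/2}$. Its least value is $\exp(2e^{-3/2})=1.562\ldots$, attained only at $\ell=e^{3/2}=4.481\ldots$

For $\varepsilon=0$, formula (\ref{rate}) holds if $\ell\le4$, its right-hand side bounds the lower limit from below for every $\ell$, and
$$
\limsup_{n\to\infty}\nu_n(2\sqrt5,0)^{1/n}\le\phi.
$$
\end{theorem}
\begin{proof}
Let $\sigma_k\le s_k\le2\sigma_k$ for all $k$. By (\ref{invnorm}),
$$
\tfrac12\|L^{-1}\|_\infty\le\|L_s^{-1}\|_\infty\le\|L^{-1}\|_\infty.
$$
The first coordinate of every point of $L_s\Z^N$ is a multiple of $s_0\ge1$, so $\mu(s)\ge1/2$. By Proposition \ref{twobounds}, (\ref{stirling}) and (\ref{riemann}), we also have $\log\mu(s)\ge n\A(\psi)-O(\log n)$. Together with (\ref{K}), this proves the lower bound for every $\varepsilon\in[0,1]$. For $\varepsilon>0$, the matching upper bound follows from Proposition \ref{average} and Lemma \ref{weighted}.

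From (\ref{psi}) we obtain
$$
\int_0^1\psi(x)\,dx=\int_0^1(1-x)\psi'(x)\,dx=\frac12\log\ell-\frac34.
$$
Let $\ell\le e^{3/2}$ and $0\le\theta<1$. If $\psi(\theta)<0$, then $\psi<0$ on $[\theta,1]$. Otherwise $\psi\ge0$ on $[0,\theta]$, and so $\int_\theta^1\psi\le\int_0^1\psi\le0$. Therefore $A(\ell)=0$, and the limit is the strictly decreasing function $K(\ell)$. For $\ell\ge e^{3/2}$, taking $\theta=0$ shows that the logarithm of the limit is at least
$$
\frac2\ell+\frac12\log\ell-\frac34.
$$
This expression is strictly increasing for $\ell>4$ and equals $2e^{-3/2}$ at $\ell=e^{3/2}$. The assertion on the minimum follows.

Finally, let $\varepsilon=0$. Proposition \ref{twobounds} and (\ref{stirling}) give $\log\mu(\sigma)\le n\max\psi+O(\log n)$. If $\ell\le4$, then $\max\psi=0$ by (\ref{psi}), which proves (\ref{rate}). If $\ell=2\sqrt5$, then $\psi'$ vanishes at $1/\sqrt5$ and $\max\psi=\log\phi-1/\sqrt5$. Since $K(2\sqrt5)=e^{1/\sqrt5}$, the last inequality follows.
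\end{proof}

For the monic basis on an interval of length 3, the exact fixed point rate is therefore $e^{2/3}=1.947\ldots$ The lengths 4 and $2\sqrt5$ are exponentially better, and their bounds are achieved by the recurrence (\ref{algorithm}). Table \ref{table1} compares our rates with those of the condition numbers in \cite{CKP}.

\begin{table}[ht]
\centering
\caption{Growth rates of the error at increasing equidistant nodes.}
\label{table1}
\begin{tabular}{llll}
\hline\noalign{\smallskip}
Format&Basis&Condition number&Optimal rounding\\
\noalign{\smallskip}\hline\noalign{\smallskip}
floating&worst scaling&$3$&$1.618$\\
floating&finite differences&$3$&in $[1.495,1.554]$\\
floating&best scaling&$3$&$1.452$\\
fixed&monic, $\ell=2$&$3.297$&$2.718$\\
fixed&monic, $\ell=3$&$3$&$1.948$\\
fixed&monic, $\ell=4$&$3.115$&$1.649$\\
fixed&$\varepsilon>0$, $\ell=e^{3/2}$&$3.220$&$1.562$\\
\noalign{\smallskip}\hline
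\end{tabular}
\end{table}

Two values for the exactly monic basis remain undetermined. With floating point coefficients, its growth lies between the rates $\gamma$ and $\phi$ on every interval. With fixed point coefficients, its best rate over all lengths lies between $\exp(2e^{-3/2})$ and $\phi$.

\end{document}
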